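# The critical friction of the heavy ball system for long products of projections

Claude

*Autonomous unpublished manuscript*

**Résumé.** On étudie l'équation $\ddot u+\gamma\dot u+u-Tu=0$ lorsque $T$ possède un point fixe et est un produit de $m$ projections sur des convexes fermés d'un espace de Hilbert, ou de $m$ applications proximales. Pour $m\ge16$, on détermine le seuil exact de frottement qui garantit la convergence faible des trajectoires. Le pire cas est réalisé par $m$ plans de $\mathbb R^4$.

**Abstract.** We study the equation $\ddot u+\gamma\dot u+u-Tu=0$ when $T$ has a fixed point and is a product of $m$ projections onto closed convex subsets of a Hilbert space, or more generally of $m$ proximal mappings. A theorem of Attouch and Alvarez gives weak convergence of the trajectories for $\gamma^2>2$, and later results give it for $\gamma^2>2-2/(m+1)$. For every $m\ge16$ we find the exact threshold: convergence holds for all such $T$ if and only if $\gamma>\gamma_m$, where $\gamma_m$ is explicit and
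$$2-\gamma_m^2\sim 3(2\pi^2)^{1/3}\,m^{-2/3}.$$
The worst case is a family of $m$ planes in $\mathbb R^4$. For $m\le15$ we prove that $\gamma\ge1$ is sufficient. For projections onto subspaces, the threshold is $\gamma_m$ for every $m\ge3$.

**AMS classification:** 34D05, 34G20, 47H09, 90C25, 93D10.

**Key words:** Heavy ball with friction, critical damping, cyclic projections, proximal mapping, Zames–Falb multipliers, discrete Wirtinger inequality.

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A *proximal mapping* is an operator $\mathrm{prox}_f=(I+\partial f)^{-1}$, with $f$ proper, convex and lower semicontinuous. The projection onto a nonempty closed convex set is one example. Another is the gradient step $I-\mu\nabla\Phi$, where $\Phi$ is convex, $\nabla\Phi$ is $L$-Lipschitz and $0<\mu\le1/L$. Indeed, every nonexpansive gradient of a convex function is a proximal mapping (Moreau [10]).

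To treat constrained minimization without shocks, Attouch and Alvarez [3] studied the system
$$(E_\gamma)\qquad \ddot u+\gamma\dot u+u-Tu=0,$$
where $T$ is a gradient step followed by a projection. Their Theorem 3.2 covers any nonexpansive $T$, provided that it has a fixed point: if $\gamma>\sqrt2$, then $\dot u$ and $\ddot u$ are square integrable and tend to zero, and $u$ converges weakly to a fixed point.

When the constraint is an intersection, or the objective is a sum, one usually treats the pieces in turn. This leads to the assumption

$(H_m)$ $\quad T=J_m\circ\cdots\circ J_1$, each $J_j$ is a proximal mapping, and $\mathrm{Fix}\,T\ne\emptyset$.

For projections onto sets with a common point, $\mathrm{Fix}\,T$ is their intersection. We ask how far the constant $\sqrt2$ can be lowered under $(H_m)$.

For $m=1$, the operator $I-T$ is the gradient of a convex function, and any $\gamma>0$ suffices by Alvarez [1]. For general $m$, the operator $T$ is $\frac m{m+1}$-averaged [6], so $I-T$ is $\frac{m+1}{2m}$-cocoercive. The results of Attouch–Maingé [4] and Boţ–Csetnek [7] then give convergence when
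$$\gamma^2>2-\frac2{m+1}.\tag{1}$$
This is the best earlier condition that we know for $(H_m)$. Its constant is optimal if the $J_j$ are only assumed firmly nonexpansive (see the remarks in section 3).

For proximal mappings the answer is different. For $m\ge3$, put
$$\lambda_m(p)=\big(1-p+pe^{2\pi i/m}\big)^m,\qquad 
\gamma_m=\max_{0<p\le1/2}\frac{\mathrm{Im}\,\lambda_m(p)}{\sqrt{1-\mathrm{Re}\,\lambda_m(p)}}.\tag{2}$$
Theorem 3.1 shows that, *for $m\ge16$, weak convergence holds for all operators satisfying $(H_m)$ in all Hilbert spaces if and only if $\gamma>\gamma_m$.* In this range, arbitrary convex sets need no more friction than planes in $\mathbb R^4$. The gap $2-\gamma_m^2$ has order $m^{-2/3}$, against $m^{-1}$ in (1). With unit friction, for instance, fifteen projections always give convergence, while sixteen can give exponential growth.

For $m\le15$ we prove that $\gamma\ge1$ suffices. For $3\le m\le15$ we obtain the exact threshold only for subspaces (theorem 3.2).

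Several ingredients are borrowed. The vectors in our example appear in quantum information theory [11], and the curve $\lambda_m$, with its conjugate, bounds the set of cyclic products of inner products of $m$ unit vectors [12, 14]. Spectral restrictions on products of orthogonal projections are classical; see [5]. To exploit convexity we use multipliers of Zames–Falb type [15, 13] and the continuation argument of Megretski–Rantzer [9]. Geometric weights around a feedback cycle occur in Arcak–Sontag [2]. The new point is a choice of $m$ different multipliers for which the nonlinear sufficient condition coincides with the linear necessary one. It yields $\dot u\in L^2$, after which the argument of [3] applies.

## 2 A frequency formulation of the threshold

For $\gamma>0$ and $\omega\ge0$, set $\varepsilon=2-\gamma^2$ and
$$q(\omega)=1-\omega^2+i\gamma\omega=|q(\omega)|e^{i\theta(\omega)},\qquad \alpha(\omega)=\frac{\pi-\theta(\omega)}m .$$
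The angle $\theta$ increases from $0$ to $\pi$, and $|q|^2=1-\varepsilon\omega^2+\omega^4$. The quotient in (2) is continuous and tends to $0$ as $p\to0$, so its maximum is attained.

**Lemma 2.1** *Let $m\ge3$. Then $\gamma>\gamma_m$ if and only if, for all $\omega>0$,*
$$|q|^{1/m}\cos\alpha>\cos\frac\pi m,\tag{3}$$
*or equivalently*
$$-\log|q|<\int_{\pi-\theta}^{\pi}\tan\frac\sigma m\,d\sigma.\tag{4}$$
*If the opposite strict inequality holds at some $\omega$, then $\gamma<\gamma_m$.*

**Proof of lemma 2.1.** The point $1-p+pe^{2\pi i/m}$ lies on the line $\mathrm{Re}(ze^{-i\pi/m})=\cos(\pi/m)$. Its argument covers $]0,\pi/m]$ as $p$ covers $]0,1/2]$. Hence $\lambda_m$ describes the curve $R(\theta)e^{i\theta}$, $0<\theta\le\pi$, where
$$R(\theta)=\left(\frac{\cos(\pi/m)}{\cos((\pi-\theta)/m)}\right)^m .$$
The condition $\gamma>\gamma_m$ says that this curve lies in the open convex set
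$$\{z:(\mathrm{Im}\,z)^2<\gamma^2(1-\mathrm{Re}\,z)\}.$$
This set contains $]-\infty,0]$, and the ray of angle $\theta(\omega)$ leaves it at $q(\omega)$. The condition is therefore $R(\theta)<|q|$ for all $\omega>0$, which is (3). Likewise, $R(\theta)>|q|$ places a point of the curve outside the closure, so that $\gamma<\gamma_m$. Taking logarithms in (3) gives (4). ∎

**Lemma 2.2** *The sequence $(\gamma_m)_{m\ge3}$ is nondecreasing, and $0<\gamma_m<\sqrt2$. Moreover:*

*(i) if $0<\gamma<\sqrt2$ and $m(2-\gamma^2)^{3/2}\le9\sqrt3\,\gamma$, then $\gamma>\gamma_m$;*

*(ii) $\gamma_{15}<1<\gamma_{16}$;*

*(iii) $m^{2/3}(2-\gamma_m^2)\to3(2\pi^2)^{1/3}$ as $m\to\infty$.*

**Proof of lemma 2.2.** The right side of (4) is positive and decreases with $m$, while the left side is negative for $\gamma=\sqrt2$. Together with $R>0$, this proves the first sentence. Note that (4) is automatic when $\omega^2\ge\varepsilon$.

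(i) For $0<\omega^2<\varepsilon$, the relation $\sin\theta=\gamma\omega/|q|$ gives
$$-2\log|q|\le\frac1{|q|}-|q|=\frac{\omega(\varepsilon-\omega^2)}\gamma\sin\theta\le\frac2\gamma\Big(\frac\varepsilon3\Big)^{3/2}\sin\theta\le\frac{6\sin\theta}m .$$
Twice the right side of (4) is at least $\theta(2\pi-\theta)/m$. Since $\theta/\sin\theta\ge1+\theta^2/6$, it is enough to check that
$$(2\pi-\theta)(1+\theta^2/6)>6\quad\text{on }[0,\pi].$$
On $[0,0.8]$ the left side is at least $2\pi-\theta+0.9\,\theta^2\ge2\pi-1/3.6>6$. On $[0.8,\pi]$ it increases, because its derivative is concave and positive at both ends.

(ii) Since $15<9\sqrt3$, (i) gives $\gamma_{15}<1$. Next take $m=16$, $\gamma=1$ and $\omega=5/9$. Then $q=(56+45i)/81$, so $-\log|q|>0.12$ and $\theta<0.677$. By convexity of the tangent, the right side of (4) is at most
$$\frac{0.677}2\Big(\tan\frac\pi{16}+\tan\frac{\pi-0.677}{16}\Big)<0.3385\,(0.199+0.1553)<0.12 .$$

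(iii) Fix $c>0$ and take $\varepsilon=cm^{-2/3}$. Uniformly for $0<\omega^2<\varepsilon$, the two sides of (4) are respectively
$$\tfrac12\omega^2(\varepsilon-\omega^2)(1+o(1))\quad\text{and}\quad \frac{\sqrt2\,\pi\omega}m(1+o(1)).$$
The supremum of their ratio tends to $(c/3)^{3/2}/(\sqrt2\,\pi)$. This is less or greater than $1$ according as $c$ is less or greater than $3(2\pi^2)^{1/3}$. Lemma 2.1 concludes. ∎

We next express convexity in terms of the Fourier transform $\hat x(\omega)=\int e^{-i\omega t}x(t)\,dt$. The inner product is extended to the complexification $H_{\mathbb C}$, linearly in its first argument. Call $M:[0,+\infty[\to\mathbb C$ *admissible* if $M$ is $\mathcal C^1$, $M'$ is locally absolutely continuous, and
$$M(0)=0,\qquad \int_0^\infty|M''|\le\mathrm{Re}\,M'(0).$$
The following is a version of the Zames–Falb inequality.

**Lemma 2.3** *Let $f$ be convex and lower semicontinuous, with $f\ge f(0)=0$. Let $x,n\in H^1(\mathbb R;H)$ satisfy $n(t)\in\partial f(x(t))$ for all $t$. Then, for every admissible $M$,*
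$$\mathrm{Re}\int_0^\infty M(\omega)\langle\hat x(\omega),\hat n(\omega)\rangle\,d\omega\ge0 .$$

**Proof of lemma 2.3.** Put $\phi=\langle\hat x,\hat n\rangle$, so that $(1+\omega^2)\phi$ is integrable. For $a\ge0$ let
$$I_a=\int_0^\infty(\omega-a)_+\,\phi(\omega)\,d\omega .$$
Since $0\le f(x)\le\langle x,n\rangle$, the function $f(x(\cdot))$ is integrable. Integrating the subgradient inequality gives
$$F(s):=\int_{\mathbb R}\langle x(t)-x(t-s),n(t)\rangle\,dt\ge0\qquad(s\in\mathbb R).$$
By Plancherel's theorem, $F(s)=\frac1\pi\mathrm{Re}\int_0^\infty(1-e^{-i\omega s})\phi\,d\omega$. As $F(0)=0$, we have $F'(0)=0$, so $I_0$ is real.

For $\beta\in\mathbb R$, consider the nonnegative number
$$\int_0^\infty\Big[F(s)\big(1+\cos(as+\beta)\big)+F(-s)\big(1+\cos(as-\beta)\big)\Big]\frac{ds}{s^2}.$$
It equals $\mathrm{Re}\int_0^\infty N\phi\,d\omega$, where
$$\begin{aligned}N(\omega)&=\frac2\pi\int_0^\infty\frac{(1-\cos\omega s)(1+\cos\beta\cos as)-i\sin\beta\,\sin\omega s\,\sin as}{s^2}\,ds\\&=\omega+e^{i\beta}(\omega-a)_+-i\omega\sin\beta .\end{aligned}$$
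Here we used $\int_0^\infty(1-\cos bs)s^{-2}ds=\pi|b|/2$. Fubini's theorem applies because the integral of the modulus is $O(\omega+a)$.

Thus $I_0+\mathrm{Re}(e^{i\beta}I_a)\ge0$ for all $\beta$, that is, $|I_a|\le I_0$. Taylor's formula $M(\omega)=M'(0)\omega+\int_0^\infty(\omega-a)_+M''(a)\,da$ now yields
$$\mathrm{Re}\int_0^\infty M\phi\ge\Big(\mathrm{Re}\,M'(0)-\int_0^\infty|M''|\Big)I_0\ge0.\qquad∎$$

For the rest of this section, assume that $m\ge15$ and $1\le\gamma\le\sqrt2$, so that $0\le\varepsilon\le1$. The modulus $|q|$ decreases up to $\omega_0=\sqrt{\varepsilon/2}$ and increases afterwards. Set
$$W(\omega)=|q(\min\{\omega,\omega_0\})|^{-2}.$$
This function is $\mathcal C^1$, piecewise smooth and nondecreasing, with values in $[1,4/3]$. Our multipliers are
$$M_j(\omega)=\omega\,e^{i\alpha(\omega)}\,W(\omega)^{\frac jm-\frac47},\qquad j=1,\dots,m.\tag{5}$$
The shift $4/7$ serves only to balance the two cases in the next proof.

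**Lemma 2.4** *For $m\ge15$ and $1\le\gamma\le\sqrt2$, each $M_j$ is admissible.*

**Proof of lemma 2.4.** Write $M=\omega Ve^{i\alpha}$, with $V=W^\tau$ and $-4/7\le\tau\le3/7$. Then
$$\mathrm{Re}\,M'(0)=\cos(\pi/m)>0.97,\qquad V\le E:=\max\{1,(4/3)^\tau\}.$$
With $\Lambda=\omega W'/W$ and $K=\omega\theta'$, differentiation gives
$$e^{-i\alpha}M''=(\omega V)''-\frac{VK\theta'}{m^2}-\frac{iV}m\big[(\omega\theta)''+2\tau\Lambda\theta'\big].\tag{6}$$

*The modulus.* We have $\Lambda=0$ for $\omega\ge\omega_0$. For $r=\omega^2\le\varepsilon/2$, we have $W=1/D$ with $D=1-\varepsilon r+r^2$, and
$$0\le\Lambda=2r(\varepsilon-2r)W\le1/3.$$
Since $D\ge3/4$, $|D_r|\le1$ and $D_{rr}=2$, the function $\log W$ is concave in $r$. Hence $V\Lambda=2r(\varepsilon-2r)W^{1+\tau}$ is log-concave on $]0,\varepsilon/2[$, and its total variation is at most $2E/3$. From $(\omega V)'=V+\tau V\Lambda$ we get
$$\int_0^\infty|(\omega V)''|\le|(4/3)^\tau-1|+\tfrac23E|\tau|.$$
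Also $\theta(\omega_0)<\pi/2$, so $\int_0^\infty\Lambda\theta'\le\pi/6$.

*The phase.* From $\cot\theta=(1-\omega^2)/(\gamma\omega)$ we obtain
$$K=\sin\theta\sqrt{1+b\sin^2\theta},\qquad b=4/\gamma^2-1\in[1,3].$$
Thus $0\le K\le2$ and $\int_0^\infty K\theta'\le2\pi$. The derivative of $K$ with respect to $\theta$ satisfies
$$K_\theta^2=\frac{\cos^2\theta}{1+b\sin^2\theta}+b\sin^22\theta\le4 .$$
It is nonnegative on $[0,\pi/2]$ and odd about $\pi/2$. Since $(\omega\theta)'=\theta+K$,
$$\int_0^\infty|(\omega\theta)''|\,d\omega=2\int_0^{\pi/2}\max\{1,K_\theta\}\,d\theta\le\int_0^{\pi/2}(2+K_\theta)\,d\theta\le\pi+2 .$$

Inserting these bounds in (6) and using $m\ge15$, we find
$$\begin{aligned}\int_0^\infty|M''|&\le|(4/3)^\tau-1|+E\Big(\frac{2|\tau|}3+\frac{\pi|\tau|}{3m}+\frac{\pi+2}m+\frac{2\pi}{m^2}\Big)\\&\le|(4/3)^\tau-1|+E\,(0.74|\tau|+0.38).\end{aligned}$$
If $0\le\tau\le3/7$, then $E\le1+\tau/3\le8/7$, and the bound is below $0.94$. If $-4/7\le\tau\le0$, then $E=1$ and $|(4/3)^\tau-1|\le0.29|\tau|$, and the bound is below $0.97$. ∎

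**Lemma 2.5** *Let $m\ge15$, $1\le\gamma\le\sqrt2$ and $\gamma>\gamma_m$. There is $c>0$ such that, for all $\omega>0$ and all $\xi_0,\dots,\xi_m\in H_{\mathbb C}$ with $\xi_m=q(\omega)\xi_0$,*
$$\sum_{j=1}^m\mathrm{Re}\big[M_j(\omega)\langle\xi_j,\xi_j-\xi_{j-1}\rangle\big]\ge c\,\omega^2|\xi_0|^2.\tag{7}$$

**Proof of lemma 2.5.** For any $\rho>0$, the substitution $y_j=\rho^{-j}e^{ij\alpha}\xi_j$ gives
$$\rho\sum_{j=1}^m\mathrm{Re}\big[e^{i\alpha}\rho^{-2j}\langle\xi_j,\xi_j-\xi_{j-1}\rangle\big]=\sum_{j=1}^m\big(\rho\cos\alpha\,|y_j|^2-\mathrm{Re}\langle y_j,y_{j-1}\rangle\big)=:Q.\tag{8}$$
Choose $\rho=W^{-1/(2m)}\le1$. The left side of (7) is then $\omega W^{-4/7}\rho^{-1}Q$. Since $\theta+m\alpha=\pi$, the boundary condition becomes
$$y_m=-\ell y_0,\qquad \ell=|q|\sqrt W\ge1,$$
with $\ell=1$ for $\omega\le\omega_0$.

Define $k\in[\alpha,\pi/2[$ by $\cos k=\rho\cos\alpha$. For $0<\omega\le\omega_0$, (3) says that $k<\pi/m$. Beyond $\omega_0$ the function $k$ strictly decreases, and $k(0)=\pi/m$. Therefore
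$$\delta:=\pi-mk\in\,]0,\pi[\qquad\text{for all }\omega>0 .$$

We minimize $Q$ over $y_1,\dots,y_{m-1}$, as in the discrete Wirtinger inequalities of [8]. The quadratic part in these variables has least eigenvalue $\cos k-\cos(\pi/m)>0$. The minimizer solves $y_{j-1}+y_{j+1}=2\cos k\,y_j$, so it is
$$y_j=\frac{\sin((m-j)k)-\ell\sin(jk)}{\sin(mk)}\,y_0 .$$
At this point $Q=\cos k\,|y_m|^2-\frac12\mathrm{Re}\langle y_1,y_0\rangle-\frac12\mathrm{Re}\langle y_m,y_{m-1}\rangle$. Hence $Q\ge G|\xi_0|^2$ in general, where
$$\begin{aligned}G&=\frac{\ell^2\sin((m+1)k)+2\ell\sin k-\sin((m-1)k)}{2\sin(mk)}\\&=\frac{(\ell+1)^2}4\sin k\,\tan\frac\delta2+\frac{\ell^2-1}2\cos k-\frac{(\ell-1)^2}4\sin k\,\cot\frac\delta2 .\end{aligned}$$
The last two terms have a nonnegative sum provided that
$$\frac{\ell-1}{\ell+1}\tan k\le2\tan\frac\delta2.\tag{9}$$

This is clear for $\omega\le\omega_0$. Let $\omega>\omega_0$, denote by $q_0,\theta_0,\alpha_0,k_0$ the values at $\omega_0$, and put $\psi=\theta-\theta_0$. Since $|q|$ is stationary at $\omega_0$ and $\mathrm{Re}\,q_0>0$, Taylor's formula gives
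$$\mathrm{Re}(q\bar q_0)=|q_0|^2-(\omega-\omega_0)^2\,\mathrm{Re}\,q_0\le|q_0|^2 .$$
In other words, $\ell\cos\psi\le1$. For $\psi<\pi/2$ it follows that $\frac{\ell-1}{\ell+1}\le\tan^2\frac\psi2\le\frac{2\psi}\pi$. For $\psi\ge\pi/2$ the bound $\frac{2\psi}\pi$ is trivial. As $\tan k<1/4$, the left side of (9) is at most $\psi/(2\pi)$.

On the other hand, $\rho$ is constant beyond $\omega_0$, and $\alpha_0\ge\pi/(2m)$. Consequently
$$\frac\delta m\tan\frac\pi m\ge\int_k^{k_0}\tan\sigma\,d\sigma=\int_\alpha^{\alpha_0}\tan\sigma\,d\sigma\ge\frac{\alpha_0(\alpha_0-\alpha)}2\ge\frac{\pi\psi}{4m^2}.$$
Thus $\delta\ge\psi/5$, which proves (9).

We have shown that $G\ge\Gamma:=\frac14(\ell+1)^2\sin k\,\tan(\delta/2)$. The function $\Gamma$ is continuous and positive on $]0,+\infty[$. As $\omega\to0$, we have $\rho=1+O(\omega^2)$, so $k=\alpha+O(\omega^2)$ and $\delta\sim\gamma\omega$. As $\omega\to\infty$, we have $\ell\ge|q|\sim\omega^2$ and $k\ge\alpha\sim\gamma/(m\omega)$, while $\delta$ increases. Hence $\inf_{\omega>0}\Gamma(\omega)/\omega>0$, and (7) follows. ∎

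## 3 The main result

Since $T$ is Lipschitz, $(E_\gamma)$ has a unique solution in $\mathcal C^2([0,+\infty[;H)$ for any Cauchy data.

**Theorem 3.1** *(a) Let $T$ satisfy $(H_m)$. Assume either that $m\ge16$ and $\gamma>\gamma_m$, or that $m\le15$ and $\gamma\ge1$. Then every solution of $(E_\gamma)$ has the following properties:*

*(i) $\dot u$ and $\ddot u$ belong to $L^2(0,+\infty;H)$;*

*(ii) $\dot u(t)\to0$ and $\ddot u(t)\to0$ as $t\to+\infty$;*

*(iii) $u(t)$ converges weakly to a fixed point of $T$.*

*(b) For every $m\ge3$ there are two-dimensional subspaces $C_1,\dots,C_m$ of $\mathbb R^4$ such that, for $T=\mathrm{proj}_{C_m}\circ\cdots\circ\mathrm{proj}_{C_1}$, the system $(E_\gamma)$ has a nonconstant periodic solution if $\gamma=\gamma_m$, and an exponentially growing solution if $0<\gamma<\gamma_m$.*

**Proof of theorem 3.1.** We begin with (b). Identify $\mathbb R^4$ with $\mathbb C^2$, let $p$ attain the maximum in (2), and put
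$$e_j=\big(\sqrt{1-p},\ \sqrt p\,e^{-2\pi ij/m}\big),\qquad C_j=\mathbb Ce_j .$$
Then $\mathrm{proj}_{C_j}e_{j-1}=(1-p+pe^{2\pi i/m})e_j$ and $e_m=e_0$. The operator $T$ is complex linear, and $Te_0=\lambda e_0$ with $\lambda=\lambda_m(p)$.

For $\sigma\ge0$, the function $u(t)=e^{(\sigma+i\omega)t}e_0$ solves $(E_\gamma)$ exactly when
$$\omega=\frac{\mathrm{Im}\,\lambda}{2\sigma+\gamma},\qquad(2\sigma+\gamma)^2(\sigma^2+\gamma\sigma+1-\mathrm{Re}\,\lambda)=(\mathrm{Im}\,\lambda)^2.\tag{10}$$
Here $(\mathrm{Im}\,\lambda)^2=\gamma_m^2(1-\mathrm{Re}\,\lambda)>0$. The second equation therefore has the root $\sigma=0$ if $\gamma=\gamma_m$, and a positive root if $\gamma<\gamma_m$. This proves (b).

We turn to (a). The case $\gamma>\sqrt2$ is [3, Theorem 3.2]. If $m<15$, we add factors equal to the identity. By lemma 2.2 (ii), we may thus assume that
$$m\ge15,\qquad1\le\gamma\le\sqrt2,\qquad\gamma>\gamma_m.\tag{11}$$

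Write $J_j=\mathrm{prox}_{f_j}$, take $z_0\in\mathrm{Fix}\,T$, and let $z_j=J_jz_{j-1}$, so that $z_m=z_0$. The map $v\mapsto J_j(z_{j-1}+v)-z_j$ is the proximal mapping of the nonnegative function
$$x\mapsto f_j(z_j+x)-f_j(z_j)-\langle z_{j-1}-z_j,x\rangle .$$
Replacing $u$ by $u-z_0$, we may also assume that
$$f_j\ge f_j(0)=0,\quad\text{and hence}\quad J_j0=0\qquad(1\le j\le m).\tag{12}$$
Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R;H)$.

**Lemma 3.1** *Under (11), there is a constant $B=B(m,\gamma)$ such that, for every product $T$ satisfying (12) and every $v\in H^2(\mathbb R;H)$,*
$$\|\dot v\|\le B\,\|\ddot v+\gamma\dot v+v-Tv\|.\tag{13}$$

**Proof of lemma 3.1.** Let $g=\ddot v+\gamma\dot v+v-Tv$, $x_0=v$ and $x_j=J_jx_{j-1}$. Nonexpansiveness gives $x_j\in H^1(\mathbb R;H)$ and $\|\dot x_j\|\le\|\dot v\|$. Since $x_{j-1}-x_j\in\partial f_j(x_j)$, lemmas 2.3 and 2.4 give
$$\sum_{j=1}^m\mathrm{Re}\int_0^\infty M_j\langle\hat x_j,\hat x_j-\hat x_{j-1}\rangle\,d\omega\le0.\tag{14}$$
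Define $w$ by $\hat w=\hat g/q$. Then $\|w\|\le2\|g\|$ and $\|\dot w\|\le\|g\|$. The vectors
$$\xi_0=\hat v-\hat w,\qquad\xi_j=\hat x_j\quad(1\le j\le m)$$
satisfy $\xi_m=q\xi_0$. Integrating (7) and using (14), we get
$$c\int_0^\infty\omega^2|\hat v-\hat w|^2d\omega\le\mathrm{Re}\int_0^\infty M_1\langle\hat x_1,\hat w\rangle\,d\omega .$$
As $|M_1(\omega)|\le\omega$, this implies $c\|\dot v-\dot w\|^2\le\|\dot v\|\,\|w\|$, and (13) follows. ∎

**End of the proof of theorem 3.1.** A trajectory need not belong to $H^2$, so we use (13) through a continuation argument.

For $0<\kappa\le1$, the operator $\kappa J_m$ is the proximal mapping of
$$x\mapsto\kappa f_m(x/\kappa)+\frac{1-\kappa}{2\kappa}|x|^2 .$$
For $\kappa=0$ it is the projection onto $\{0\}$. Hence (13) holds for all the operators $\kappa T$, $0\le\kappa\le1$, with the same $B$.

For $g\in L^2_{loc}(\mathbb R;H)$ vanishing on $]-\infty,-1]$, let $S_\kappa g$ be the solution of
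$$\ddot v+\gamma\dot v+v-\kappa Tv=g\tag{15}$$
that vanishes on $]-\infty,-1]$. Call $\kappa$ *stable* if $g\in L^2$ implies $S_\kappa g\in L^2$. The damped linear oscillator $S_0$ maps $L^2$ into $H^2$, so $0$ is stable.

Suppose that $\kappa<1$ is stable, and let $g\in L^2$. Then $v=S_\kappa g=S_0(g+\kappa Tv)$ belongs to $H^2$, so $\|\dot v\|\le B\|g\|$. Multiplying (15) by $v$ and integrating gives
$$(1-\kappa)\|v\|^2\le\|\dot v\|^2+\|g\|\,\|v\|,\qquad\text{whence}\qquad\|v\|\le\frac{B+1}{1-\kappa}\|g\| .$$
The solution up to time $t$ depends only on $g$ up to time $t$. The last bound therefore also holds for the norms $\|\cdot\|_t$ of $L^2(-\infty,t;H)$, and for $g\in L^2_{loc}$.

Put $\kappa'=\kappa+\frac{1-\kappa}{2(B+1)}$. For $g\in L^2$, the function $v=S_{\kappa'}g$ equals $S_\kappa(g+(\kappa'-\kappa)Tv)$, so
$$\|v\|_t\le\frac{B+1}{1-\kappa}\|g\|+\frac12\|v\|_t\qquad\text{for all }t .$$
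Thus $\kappa'$ is stable. Iterating, we obtain stable values $\kappa_n\to1$. By Gronwall's lemma, $S_{\kappa_n}g\to S_1g$ in $\mathcal C^1$ on bounded intervals. Fatou's lemma then gives $\|\frac d{dt}S_1g\|\le B\|g\|$.

Now let $u$ solve $(E_\gamma)$. Extend it to a $\mathcal C^1$ function on $\mathbb R$ that is zero on $]-\infty,-1]$ and polynomial on $[-1,0]$. Then $u=S_1g$ with $g$ bounded and supported in $[-1,0]$. Therefore
$$\int_0^\infty|\dot u|^2dt<+\infty.\tag{16}$$

The rest follows the argument of [3] and works for any $\gamma>0$ once (16) is known. Let $A=I-T$, $z\in\mathrm{Fix}\,T$ and $h=\frac12|u-z|^2$. Nonexpansiveness gives $\langle Au,u-z\rangle\ge\frac12|Au|^2$, so
$$\ddot h+\gamma\dot h+\tfrac12|\ddot u+\gamma\dot u|^2\le|\dot u|^2 .$$
It follows that
$$\mathcal E(t)=\dot h+\gamma h+\frac\gamma2|\dot u|^2+\int_t^\infty|\dot u|^2ds\qquad\text{satisfies}\qquad\dot{\mathcal E}\le-\tfrac12|\ddot u|^2 .$$
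In particular $\dot h+\gamma h\le\mathcal E(0)$, so $h$ is bounded. Since $\mathcal E\ge-h/\gamma$, the function $\mathcal E$ has a finite limit and $\ddot u\in L^2$. This proves (i).

Next, $Au=-\ddot u-\gamma\dot u\in L^2$ and $|\frac d{dt}Au|\le2|\dot u|$ almost everywhere. Thus $\dot u$ and $Au$ belong to $H^1(0,+\infty;H)$ and tend to zero, which gives (ii).

Finally $\dot h\to0$, so the convergence of $\mathcal E$ shows that $|u(t)-z|$ has a limit for every $z\in\mathrm{Fix}\,T$. Since $Au(t)\to0$, the demiclosedness of $I-T$ [6] places every weak cluster point in $\mathrm{Fix}\,T$. These are the two hypotheses of Opial's lemma [3, Lemma 3.1], which yields (iii). ∎

**Remarks.** 1) Since $\gamma_m\to\sqrt2$, the constant of [3, Theorem 3.2] cannot be lowered independently of $m$, even for products of orthogonal projections in $\mathbb R^4$.

2) Firm nonexpansiveness of the factors is not enough for theorem 3.1. Multiplication by $e^{i\beta}\cos\beta$ is firmly nonexpansive on $\mathbb C$. For its $m$-th power $\lambda$, the ratio $(\mathrm{Im}\,\lambda)^2/(1-\mathrm{Re}\,\lambda)$ tends to $2m/(m+1)$ as $\beta\to0$. By (10), the constant in (1) is optimal for this larger class.

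3) Gradient steps are covered for $\mu\le1/L$, and this cannot be extended to $\mu=2/L$. Such steps include reflections in the plane, and two of them generate any rotation $\lambda=e^{i\beta}$. The ratio above is then $1+\cos\beta$, so every $\gamma<\sqrt2$ fails.

For subspaces the restriction to $\gamma\ge1$ disappears, and part (b) is sharp for every $m\ge3$.

**Theorem 3.2** *Let $m\ge3$ and $\gamma>\gamma_m$. If $T$ is a product of $m$ orthogonal projections onto closed subspaces of $H$, then every solution of $(E_\gamma)$ satisfies (i), (ii) and (iii).*

**Proof of theorem 3.2.** Assumption (11) served only to prove (13). It is therefore enough to prove (13), with a uniform constant, for self-adjoint linear factors $0\le J_j\le I$. This class is preserved when $J_m$ is replaced by $\kappa J_m$.

Keep the notation of lemma 3.1. Now $\hat x_j=J_j\hat x_{j-1}$, so $\langle\hat x_j,\hat x_j-\hat x_{j-1}\rangle$ is real and nonpositive at each frequency. Use (8) with $\rho=|q|^{1/m}$. Its left side is at most $\rho^{-1}|\hat v||\hat w|$.

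On the right side, $y_0=-y_m$. The shift $(y_1,\dots,y_m)\mapsto(y_0,\dots,y_{m-1})$ is unitary and its $m$-th power is $-I$, so its real part is at most $\cos(\pi/m)$. Hence
$$\rho\Big(\rho\cos\alpha-\cos\frac\pi m\Big)|\hat v-\hat w|^2\le|\hat v|\,|\hat w| .$$
The coefficient on the left is positive by (3). It is equivalent to $\frac{\gamma\omega}m\sin\frac\pi m$ at $0$ and tends to infinity with $\omega$. It follows that $|\hat v|\le c'(1+1/\omega)|\hat w|$, with $c'=c'(m,\gamma)$. Since $(1+\omega)/|q|$ is bounded, we obtain $\omega|\hat v|\le B|\hat g|$, and so (13). ∎

**Remark.** For general convex sets and $2\le m\le15$, the exact threshold is not determined here. It is at most $1$, and for $m\ge3$ it is at least $\gamma_m$. Our admissibility condition on multipliers is only sufficient, and a finer one might settle some of these cases.
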